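# How Much Time Can a Cross Section Buy? Index Forecasts When Betas Never Settle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasts of an index return from latent factors whose loadings may be renewed many times within the sample. The forecast coefficients are constant, the factors are bounded and locally nondegenerate, and the idiosyncratic noise is serially uncorrelated. Loadings follow a common autoregression, with shocks of variance at most of order $\delta$ and a known cross-sectional covariance kernel. Let $d$ be the effective degrees of freedom of kernel ridge regression with penalty $\delta$. We prove that the minimax excess mean squared error is of order $1/T+\sqrt{\delta/d}$ whenever $d\ge\delta^{-7}$. If the kernel is bounded below and has trace of order $N$, it is of order $1/T+\sqrt{\delta/N}+1/N$ for all $N$, $T$ and $\delta$. A chain-linked index attains both rates. A forecast built on $p$ fixed portfolios has worst-case error at least of order $\sqrt{\delta/p}$, however much data it is given. In a Gaussian limit with known persistence and a kernel bounded below, we find the exact efficiency bound, a forecast that attains it, and valid confidence intervals.

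Key words: forecast instability, time-varying loadings, effective dimension, forecast confidence intervals

## 1 Introduction

This paper determines how far a large cross section can protect an index forecast against unstable betas. It gives a forecasting method, and lower bounds that apply to every method.

The question comes from Jagannathan, Liao and Neuhierl (2023), henceforth JLN. Building on Kelly and Pruitt (2013), they forecast the market from the latent factors of firms' valuation ratios. They learn portfolio weights period by period, so that the factors can be estimated from a short sample. As in Bai and Ng (2006), their forecast variance has two terms. One is inversely proportional to the window length, and the other to the number of firms $N$. Their theory takes betas to be smooth functions of $t/T$, so that betas hardly move within the window. Their motivation, however, is an economy in which creative destruction keeps reshaping exposures. They also observe that the forecast coefficients still seem to require a long sample.

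These two concerns are connected. A latent factor is measured only in the coordinates that its loadings provide. To use a long sample, the forecaster must express old and new factors in the same coordinates, even after the old loadings have disappeared. Each translation from one date to the next carries an error, and these errors accumulate.

Our main result measures this cost. Suppose that the forecast coefficients are constant and that loadings follow a common autoregression. Let the loading shocks have variance at most of order $\delta$ and a known cross-sectional covariance $C$. Define

$$d=\operatorname{tr}\big[C^2(C+\delta I)^{-2}\big]. \tag{1.1}$$

Under moment and relevance conditions, with serially uncorrelated noise and $d\ge\delta^{-7}$, Theorem 1 shows that the minimax excess mean squared error is of order

$$\frac1T+\sqrt{\frac{\delta}{d}}.$$

Loadings last about $1/\delta$ periods, but the cross section extends the useful sample to $\sqrt{d/\delta}$ periods. No method extends it further. With firm-specific shocks of fixed size, the best standard error in a long sample is of order $N^{-1/4}$, not $N^{-1/2}$.

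The result also gives flexible cross-sectional learning a first-order role. With stable loadings, any relevant and diversified weights deliver the same rate (Fan and Liao, 2022). With unstable loadings, a method confined to $p$ fixed portfolios has worst-case error at least of order $\sqrt{\delta/p}$. This virtue of complexity differs from that of Kelly, Malamud and Zhou (2024). The forecasting equation here stays small, and the many features serve to keep its regressors comparable over time.

We then turn to forecast uncertainty. In a Gaussian limit with known persistence and firm-specific loading shocks, Theorem 2 gives the exact efficiency bound and attains it. The least squares standard error needs a new term that grows with the window. With one factor, omitting this term at the best window reduces the coverage of a 95% interval to 83%.

Earlier theory limits how far the loadings can travel. For random-walk loadings, Bates et al. (2013) obtain consistency of principal components when $\delta T\to0$. Mikkelsen, Hillebrand and Urga (2019) allow stationary fluctuations around permanent loadings. Su and Wang (2017) and Djogbenou (2026) assume smooth paths and work in windows over which the loadings are nearly constant. Djogbenou also allows the forecast coefficients to drift, which we do not. Cheung (2024) studies the identification problem caused by time-varying rotations, and Liao et al. (2025) give confidence intervals for pooled neural networks. We know of no earlier matching bounds for forecasts when loadings are renewed many times and have no permanent component.

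Several ingredients are borrowed. Chain-linking is standard for price indices. Lei and Ross (2023) and Zheng and Tang (2024) align factor estimates across overlapping blocks, and Degenhart et al. (2020) do so in neuroscience. Our links are related to the quasi-differencing of Holtz-Eakin, Newey and Rosen (1988). The lower bound spreads a symmetry transformation slowly over time, an idea familiar from the theorem of Mermin and Wagner (1966).

### Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the pseudo-inverse. The relation $x\lesssim y$ means that $x$ is at most a constant times $y$, and $x\asymp y$ means that this holds both ways. Constants depend only on the numbers $K$, $B$ and $b_0$ of Appendix A.1, unless stated otherwise.

## 2 The Model

The index return $y_{t+1}$ and the $N$-vector of valuation ratios $v_t$ satisfy

$$y_{t+1}=\rho'g_t+\epsilon_{t+1},\qquad v_t=\Lambda_tg_t+\eta_t, \tag{2.1}$$

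with $K$ latent factors $g_t$. One factor may equal one, which supplies intercepts. We observe $v_1,\dots,v_T$ and $y_2,\dots,y_T$. The target is $y_{T+1|T}=\rho'g_T$.

Let $C\ne0$ be a known positive semidefinite matrix with eigenvalues $\mu_j$ and orthonormal eigenvectors $\psi_j$. The loadings are

$$\Lambda_t=\sum_{j=1}^N\sqrt{\mu_j}\,\psi_j\ell_{j,t}',\qquad \ell_{j,t}=\phi\,\ell_{j,t-1}+\xi_{j,t}. \tag{2.2}$$

The $K$-dimensional processes $\ell_j$ are independent and identically distributed. Their shocks are martingale differences with variance at most of order $\delta$, where $0<\delta\le1/2$. The persistence $\phi\in[1-\delta,1]$ is unknown.

When $C=I$, exposures change firm by firm. When $C_{ii'}=\mathsf k(z_i,z_{i'})$ for a kernel $\mathsf k$ and fixed characteristics $z_i$, the loadings are $h_t(z_i)$ for an evolving random function $h_t$. This is the characteristic structure that JLN impose on betas. One possible kernel is that of an infinitely wide neural network (Neal, 1996).

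The model includes constant loadings and stationary Gaussian autoregressions. It also includes random breaks, in which each $\ell_{j,t}$ is redrawn with probability $\delta$ from a bounded distribution with mean zero.

The remaining assumptions, stated formally in Appendix A.1, are of three kinds.

- The factors are bounded and otherwise follow any law. Their innovations may be correlated with past return shocks.
- The noise is serially uncorrelated and weakly dependent across firms. The volatilities of the noise and of the loading shocks are unknown and may change in every period.
- Within every short stretch of time, the factors vary in all $K$ directions and the loadings respond to them.

Let $\mathcal P(C,\delta)$ be the class of these models. The minimax risk is

$$\mathcal R=\inf_{\tilde y}\ \sup_{\mathcal P(C,\delta)}\mathbb E\big(\tilde y-y_{T+1|T}\big)^2 .$$

## 3 The Chain-Linked Forecast

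### 3.1 An illustrative example

Take one factor, $C=I$ and no noise. Regressing one cross section on the previous one gives

$$\frac{v_t'v_{t+1}}{v_t'v_t}=\frac{g_{t+1}}{g_t}\Big(\phi+\frac{\Lambda_t'(\Lambda_{t+1}-\phi\Lambda_t)}{\|\Lambda_t\|^2}\Big).$$

Multiplying these ratios recovers the factor path up to its scale and a trend $\phi^t$. Each ratio has a relative error with variance about $\delta/N$, so $n$ of them accumulate a variance $\delta n/N$. A forecasting regression on $n$ dates has variance of order $1/n$. The two balance at $n=\sqrt{N/\delta}$.

### 3.2 Formal algorithm

Choose a block length $b$ and a number of blocks $m\ge2$ with $(m+2)b\le T$. Put $n=mb$, $t_k=T-(m-k)b$ and $I_k=\{t_{k-1}+1,\dots,t_k\}$. Let $V_k$ be the $N\times b$ matrix with columns $v_t$, $t\in I_k$. Set

$$S=C(C+\delta I)^{-2}.$$

**Step I (Instruments).** For $k=1,\dots,m$, let $\Gamma_k$ contain the $K$ leading left singular vectors of $V_{k-2}'SV_{k-1}$. Set $U_k=SV_{k-2}\Gamma_k$.

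**Step II (Links).** Hold the portfolios $U_k$ for two blocks. On the second block, regress the new portfolios on the old ones:

$$R_k=(U_{k+1}'V_{k+1})(U_k'V_{k+1})^+,\qquad k<m .$$

**Step III (Factors).** For $t\in I_k$, set $\hat g_t=R_{m-1}\cdots R_k\,U_k'v_t$. The product is empty when $k=m$.

**Step IV (Forecast).** Let $u_t=(T-t)/n$ and

$$\tilde\kappa=\frac{m}{2K(m-1)}\log\frac{\det\sum_{t\in I_m}\hat g_t\hat g_t'}{\det\sum_{t\in I_1}\hat g_t\hat g_t'} .$$

Minimize $\sum_{T-n<t<T}(y_{t+1}-e^{\kappa u_t}\theta'\hat g_t)^2$ over $\theta\in\mathbb R^K$ and $|\kappa-\tilde\kappa|\le\bar\kappa$. Here $\bar\kappa$ is a constant depending only on $(K,B,b_0)$. The forecast $\hat y_{T+1|T}$ is $\hat\theta'\hat g_T$, truncated to $[-B^2,B^2]$. Singular cases are resolved arbitrarily.

### 3.3 Intuition for the algorithm

Let $P=C(C+\delta I)^{-1}$ be the kernel ridge smoother. Then $d=\operatorname{tr}P^2$ and $S=P(I-P)/\delta$. Step I therefore fits the cross section, fits the residuals again, and keeps only the second fit. This is the correction term in Tukey's (1977) twicing.

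The first fit is dominated by a few large eigenvalues, whose shocks cannot be diversified. The second fit spreads the portfolio's exposure over the roughly $d$ directions that stand out from the noise. The parameter $\kappa$ in Step IV removes the trend caused by the unknown $\phi$.

Steps II–IV also work with other instruments, such as the neural network betas of JLN. These instruments need not converge to anything. Let $U_k$ be any $N\times K$ matrix known at date $t_{k-1}$, and put $H_k=U_k'\Lambda_{t_{k-1}}$. Let $\mathcal E_k$ be an event, determined at that date, on which $H_k$ is invertible. Define the unit-exposure weights $W_k=U_k(H_k')^{-1}$ on $\mathcal E_k$, and $W_k=0$ otherwise.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $b\ge b_0$ and $\delta b\le b_0$. Suppose that, for every $k$ and conditionally on the path of $(g_t,\epsilon_t)$,*

$$\mathbb E\operatorname{tr}W_k'(C+I/b)W_k\le q,\qquad \mathbb P(\mathcal E_k^c)+\mathbb E\big[\operatorname{tr}W_k'(C+I)W_k\big]^2\le a^2. \tag{3.1}$$

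*Then Steps II–IV give*

$$\mathbb E(\hat y_{T+1|T}-y_{T+1|T})^2\lesssim \frac1n+mq+a+(ma)^2 .$$

The four terms come from the coefficients, the accumulated link variance, the current noise and the accumulated link bias.

## 4 Forecast Accuracy and Uncertainty

### 4.1 The minimax risk

Let $\nu=\min\{1,\ \delta+\min_j\mu_j\}$.

**Theorem 1.** *Over the class defined by Assumptions 1–3, for all $N$, $T$, $C$ and $\delta\in(0,1/2]$,*

$$\min\Big\{1,\ \frac1T+\sqrt{\frac\delta d}+\frac1{\operatorname{tr}C}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{1,\ \frac1T+\sqrt{\frac\delta d}+\frac1{\nu^3d}\Big\}.$$

*The upper bound is attained by the algorithm of Section 3.2, or by the zero forecast when it is of order one. In particular:*

*(i) If $d\ge\delta^{-7}$, then $\mathcal R\asymp 1/T+\sqrt{\delta/d}$.*

*(ii) If $C\succeq I/B$ and $\operatorname{tr}C\le BN$, then $\mathcal R\asymp1/T+\sqrt{\delta/N}+1/N$.*

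*(iii) For every $C$, $\mathcal R\asymp\min\{1,\ 1/T+d^{-1/2}\}$, with constants that also depend on $\delta$.*

By (ii), the classical rate $1/T+1/N$ survives exactly when $\delta\lesssim1/N+N/T^2$. By (iii), for fixed $\delta$, uniformly consistent forecasts exist if and only if $T\to\infty$ and $d\to\infty$. This holds even if loadings lose half their variance to new shocks in every period.

Suppose next that $\mu_j\asymp Nj^{-s}$ with $s>1$, and that $\delta$ is fixed. Then $d\asymp N^{1/s}$ and

$$\mathcal R\asymp \frac1T+N^{-1/(2s)} .$$

Slower eigenvalue decay makes the beta function harder to learn, yet it makes the index easier to forecast. A rougher function offers more independent directions along which successive dates can be compared.

### 4.2 Forecast confidence intervals

We now take $\phi^2=1-\delta$ as known. Run Steps I–III with $b=\lceil\delta^{-1/2}\rceil$ and $m=\lfloor T/b\rfloor-2$, and standardize the factors:

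$$x_t=\phi^{T-t}(N\,U_m'CU_m)^{-1/2}\hat g_t .$$

Regress $y_{t+1}$ on $x_t$ by least squares. Denote the coefficient by $\hat\theta$, the residual variance by $\hat\sigma^2$, and the sample second moment of $x_t$ by $\hat\Sigma$. Let

$$\hat\Theta=T\sqrt{\delta/N}\,\|\hat\theta\|\,\hat\Sigma^{1/2}/\hat\sigma,\qquad \hat\theta^*=\Big(\sum_t\cosh(t\hat\Theta/T)\,x_tx_t'\Big)^{-1}\sum_t\cosh(t\hat\Theta/T)\,x_ty_{t+1}.$$

The two forecasts are $\hat y=\hat\theta'x_T$ and $\hat y^*=\hat\theta^{*\prime}x_T$. Their squared standard errors are

$$\mathrm{SE}^2=\frac{\hat\sigma^2}{T}x_T'\hat\Sigma^{-1}x_T+\frac{\delta T}{3N}\|\hat\theta\|^2\|x_T\|^2,\qquad \mathrm{SE}^{*2}=\frac{\hat\sigma^2}{T}x_T'\hat\Sigma^{-1}\hat\Theta\coth(\hat\Theta)\,x_T. \tag{4.1}$$

Assumption 4 specifies the limit. Loading shocks are Gaussian, with covariance $\delta\Omega_t$ and $\Omega_t\to I$. Return shocks are Gaussian with variance $\sigma^2$. The factors are nonrandom, with second moment $\Sigma$ and $g_T\to g\neq0$. Finally, $\rho\ne0$, $C\succeq I/B$, and

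$$\delta\to0,\qquad \delta N\to\infty,\qquad T\sqrt{\delta/N}\to\tau\in(0,\infty).$$

**Theorem 2.** *Suppose Assumptions 1–4 hold. Put $\Theta=\tau\|\rho\|\Sigma^{1/2}/\sigma$ and $V^*=\sigma^2g'\Sigma^{-1}\Theta\coth(\Theta)\,g$.*

*(i) We have*

$$\sqrt T(\hat y-y_{T+1|T})\to^d\mathcal N\Big(0,\ \sigma^2g'\Sigma^{-1}g+\tfrac13\tau^2\|\rho\|^2\|g\|^2\Big),\qquad \sqrt T(\hat y^*-y_{T+1|T})\to^d\mathcal N(0,V^*).$$

*Each error, divided by its standard error in (4.1), is asymptotically standard normal.*

*(ii) The variance $V^*$ is optimal. Around any such sequence with $\Omega_t\equiv I$ there are models $\mathbb P_h$, $h\in\mathbb R$, that satisfy the assumptions with the same limits, possibly with a larger $B$, and have the following property. For every forecast $\tilde y$ and every $M>0$,*

$$\sup_{\mathcal H\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in\mathcal H}\ \mathbb E_h\min\{M,\ T(\tilde y-y_{T+1|T})^2\}\ \ge\ \mathbb E\min\{M,V^*Z^2\},\qquad Z\sim\mathcal N(0,1).$$

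*(iii) If an arbitrarily long earlier history is also observed, (ii) holds with $\tanh$ in place of $\coth$.*

The hyperbolic form is that of the Riccati equation of Kalman and Bucy (1961). Here it appears although $\rho$ never changes. As $\tau\to0$, $V^*$ tends to the variance obtained with observed factors. As $\tau\to\infty$, the bounds in (i) and (iii) meet at the variance floor

$$\sigma\|\rho\|\,g'\Sigma^{-1/2}g\,\sqrt{\delta/N}.$$

Idiosyncratic volatility enters none of these limits, which is the kind of robustness that JLN seek.

### 4.3 Economic interpretation

JLN measure stability by a cross-sectional correlation, their creative destruction index, and relate it empirically to forecast uncertainty. Formula (4.1) gives a theoretical counterpart. In the stationary model, $\phi$ is the correlation between successive exposures. With one factor, the new term in the squared standard error is

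$$\hat y^2\,(1-\phi^2)\,T/(3N).$$

With one factor, the least squares variance is $1+\Theta^2/3$ times the conventional one. The best equally weighted window has $\Theta^2=3$. A conventional 95% interval then has limiting coverage $\mathbb P(|Z|\le1.96/\sqrt2)\approx0.83$.

Unstable betas need not force short windows. As an illustration of the formula, take $\delta=0.05$ per month, a half-life of 27 months, and $N=3000$. Let the expected return have one tenth of the volatility of the return shock. A sixty-year sample then has $\Theta\approx0.29$, so instability adds only about 3% to the variance.

## 5 Comparison with Other Predictions

### 5.1 Fixed portfolios and fully specified filters

**Proposition 2.** *(i) Let $\Phi$ be a nonrandom $N\times p$ matrix. Any forecast that uses the panel only through $\Phi'v_1,\dots,\Phi'v_T$ has worst-case risk over $\mathcal P(C,\delta)$ at least of order $1/T+\sqrt{\delta/p}$.*

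*(ii) Let $K\ge2$ and $\phi^2=1-\delta$. Let the loadings be stationary Gaussian with $\ell_{j,t}\sim\mathcal N(0,I)$, and let $\eta_t$ and $\epsilon_t$ be standard Gaussian. Let the $g_t$ be independent and uniform on the unit sphere, with all these components independent, and let $\|\rho\|=1$. Even if $\rho$ and all the distributions are known, every forecast has risk at least of order $\min\{1,\ 1/T+\sqrt{\delta/d}\}$.*

With fixed characteristics, part (i) covers projected and instrumented principal components on $p$ basis functions (Fan, Liao and Wang, 2016; Kelly, Pruitt and Su, 2019). In the setting of Theorem 1(i), such a method can attain the optimal long-sample rate only if $p\gtrsim d$. Part (ii) shows that, with two or more factors, the floor also binds the exact Bayesian filter in a correctly specified model.

### 5.2 Beta weights without links

Accurate betas are not enough. Take one factor, stationary Gaussian loadings and $C=(\mathbf 1\mathbf 1'+I)/2$. Use the true loadings as weights, normalized as in JLN. By the law of large numbers,

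$$\frac{\Lambda_t'v_t}{\sqrt N\|\Lambda_t\|}=g_t\sqrt{(1+\ell_{1,t}^2)/2}+o_P(1),$$

where $\ell_{1,t}$ is the market-wide component of the loadings. The multiplier changes by a constant order every $1/\delta$ periods, whatever the size of $N$. Theorem 1(ii) applies to this same model, so the chain-linked forecast is consistent. There is no conflict with the theory of JLN, whose smoothness assumption excludes these loadings.

## 6 Conclusion

When exposures are continually renewed as in (2.2), the cross section keeps the factors comparable across dates. In the regimes of Theorem 1 it does so for about $\sqrt{d/\delta}$ periods, and chain-linking attains the resulting optimal rate.

Three limits remain. Our bounds need not match when $\delta$ is small, $C$ has small eigenvalues and $d<\delta^{-7}$. The optimal instruments require the kernel to be known, and for a particular trained network one must verify (3.1). Finally, we do not treat drifting forecast coefficients, changing characteristics or serially correlated noise.

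## A Technical Appendix

### A.1 Technical assumptions

The constants $K$, $b_0\ge K$ and $B$ are fixed and known. We take $B$ large enough, depending on $K$, to admit the Gaussian models used to prove the lower bound of Theorem 1.

**Assumption 1 (Aggregates).** $\|\rho\|\le B$ and $\|g_t\|\le B$. Given $(g_s,\epsilon_s)_{s\le t}$, the shock $\epsilon_{t+1}$ has mean zero and variance at most $B$.

**Assumption 2 (Panel).** The aggregate path $(g_t,\epsilon_t)_t$, the noise $(\eta_t)_t$ and the $N$ processes $(\ell_{j,t})_{t\ge0}$ are mutually independent. The latter are identically distributed, with $\phi\in[1-\delta,1]$ and $\mathbb E\|\ell_{j,t}\|^8\le B$. Given the past, $\xi_{j,t}$ and $\eta_t$ have mean zero, and for all $w\in\mathbb R^N$,

$$\mathbb E(\|\xi_{j,t}\|^2+\|\xi_{j,t}\|^4\mid\text{past})\le B\delta,\qquad \mathbb E((w'\eta_t)^4\mid\text{past})\le B\|w\|^4 .$$

**Assumption 3 (Relevance).** Let $M_t=\mathbb E\,\ell_{j,t}\ell_{j,t}'$. Over any $b_0$ consecutive dates, almost surely,

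$$\sum g_tg_t'\succeq I/B,\qquad\sum M_tg_tg_t'M_t\succeq I/B .$$

**Assumption 4 (Gaussian limit; Theorem 2 only).** As $N\to\infty$:

(i) $\delta\to0$, $\delta N\to\infty$, $T\sqrt{\delta/N}\to\tau\in(0,\infty)$, and $C\succeq I/B$.

(ii) $\phi^2=1-\delta$. The vectors $\ell_{j,0}\sim\mathcal N(0,\Omega_0)$ and $\xi_{j,t}\sim\mathcal N(0,\delta\Omega_t)$ are independent. The $\Omega_t$ are nonrandom, with $\max_t\|\Omega_t-I\|\to0$.

(iii) The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ and $\rho\neq0$ fixed. The factors are nonrandom, $g_T\to g\ne0$, and $T^{-1}\sum_{t\le uT}g_tg_t'\to u\Sigma$ for each $u\in[0,1]$.

Let $\mathcal F_t$ be generated by the entire aggregate path and by the loadings and noise up to $t$. In Proposition 1, "known at date $t$" means $\mathcal F_t$-measurable. The filtration may be enlarged by returns or other data that leave the conditional law of future loadings and noise unchanged. We use the martingale inequalities and limit theorems of Hall and Heyde (1980).

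### A.2 Proof of Proposition 1

Since $\phi\ge e^{-2\delta}$ and $\delta b\le b_0$, we have $\phi^{-b}\lesssim1$. Write $\Xi_s=\Lambda_s-\phi\Lambda_{s-1}$. In Steps 1–3 we condition on the aggregate path.

**Step 1: local errors.** For $t\in I_k\cup I_{k+1}$ with $t\le T$, put

$$e_{k,t}=W_k'\big(\phi^{t_{k-1}-t}v_t-\Lambda_{t_{k-1}}g_t\big)=W_k'\Big(\sum_{s=t_{k-1}+1}^t\phi^{t_{k-1}-s}\Xi_sg_t+\phi^{t_{k-1}-t}\eta_t\Big).$$

On $\mathcal E_k$,

$$U_k'v_t=\phi^{t-t_{k-1}}H_k(g_t+e_{k,t}). \tag{A.1}$$

Given $\mathcal F_{t_{k-1}}$, the sums $\sum_s\phi^{t_{k-1}-s}\xi_{j,s}'g_t$ are independent over $j$, with mean zero and variance $\lesssim\delta b$. By Rosenthal's inequality, their fourth moments are $\lesssim(\delta b)^2+\delta b\lesssim1$. Hence $e_{k,t}$ has conditional mean zero, and $\mathbb E\|e_{k,t}\|^4\lesssim a^2$ by (3.1).

Let $r_k=b^{-1}\sum_t\|e_{k,t}\|^2$ and $r=\sum_kr_k$. Minkowski's inequality gives $\mathbb Er^2\lesssim(ma)^2$.

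**Step 2: links.** On block $k+1$, let $G$, $E$ and $\tilde E$ have columns $\phi^{t-t_k}g_t$, $\phi^{t-t_k}e_{k,t}$ and $\phi^{t-t_k}e_{k+1,t}$. By Assumption 3, the singular values of $G$ are $\asymp\sqrt b$. Define

$$\Delta_k=(\tilde E-E)(G+E)^+,\qquad X_k=(\tilde E-E)G^+=\sum_{t\in I_{k+1}}(e_{k+1,t}-e_{k,t})\gamma_t',$$

where $\gamma_t=\phi^{2(t-t_k)}(GG')^{-1}g_t$. Note that $\sum_tg_t\gamma_t'=I$ and $\|\gamma_t\|\lesssim1/b$.

Suppose that all the $\mathcal E_k$ occur and that $r\le c_0$ for a small constant $c_0$. Then $G+E$ has full row rank, and (A.1) gives

$$R_k=\phi^{-b}H_{k+1}(I+\Delta_k)H_k^{-1}.$$

Since $\|(G+E)^+-G^+\|\lesssim\|E\|/b$, we also have

$$\|\Delta_k-X_k\|+\|\Delta_k\|^2+\|X_k\|^2\lesssim r_k+r_{k+1}. \tag{A.2}$$

Both $X_k$ and $\Delta_k$ are $\mathcal F_{t_{k+1}}$-measurable, and $\mathbb E(X_k\mid\mathcal F_{t_{k-1}})=0$. Consider $\sum_te_{k,t}\gamma_t'$. Its loading part has conditional second moment $\lesssim\delta b\operatorname{tr}W_k'CW_k$. Its noise part is a sum of orthogonal terms, with conditional second moment $\lesssim b^{-1}\operatorname{tr}W_k'W_k$. The same bounds hold for $e_{k+1,t}$. Thus $\mathbb E\|X_k\|_F^2\lesssim q$.

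**Step 3: products.** Let $\Pi_k=(I+\Delta_k)\cdots(I+\Delta_1)$, with $\Pi_0=\Pi_{-1}=I$ and $\Delta_0=0$. Then

$$\Pi_j-\Pi_{j-1}=X_j\Pi_{j-2}+X_j\Delta_{j-1}\Pi_{j-2}+(\Delta_j-X_j)\Pi_{j-1}. \tag{A.3}$$

The matrix $\Pi_{j-2}$ is $\mathcal F_{t_{j-1}}$-measurable. Therefore the odd terms and the even terms of $\sum_jX_j\Pi_{j-2}1\{\|\Pi_{j-2}\|\le2\}$ each form a martingale. Let $\bar X$ be the largest norm of a partial sum. By Doob's inequality,

$$\mathbb E\bar X^2\lesssim\sum_j\mathbb E\|X_j\|_F^2\lesssim mq .$$

Let $\mathcal G=\bigcap_k\mathcal E_k\cap\{r+\bar X\le c_0\}$. Then $\mathbb P(\mathcal G^c)\lesssim mq+(ma)^2$. On $\mathcal G$, (A.2), (A.3) and induction on $k$ give $\|\Pi_k-I\|\lesssim\bar X+r$, which is below $1/2$ for small $c_0$.

The links now telescope. With $H=\phi^bH_m$, we have on $\mathcal G$

$$\hat g_t=\phi^{t-T}H\tilde g_t,\qquad \tilde g_t=\Pi_{m-1}\Pi_{k-1}^{-1}(g_t+e_{k,t}),\quad t\in I_k. \tag{A.4}$$

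Thus $\|\tilde g_t-g_t\|\lesssim\bar X+r+\|e_{k,t}\|$, and

$$\mathbb E\,1_{\mathcal G}\|\tilde g_t-g_t\|^2\lesssim mq+(ma)^2+a. \tag{A.5}$$

On $\mathcal G$, the average of $\|\tilde g_t-g_t\|^2$ over each block is $\lesssim c_0$.

**Step 4: the forecast.** The loss is bounded, so we may assume that $n$ exceeds a large constant and work on $\mathcal G$.

By (A.4) and Assumption 3, the ratio of determinants in $\tilde\kappa$ is $\asymp\phi^{2K(m-1)b}$. Hence $|\tilde\kappa-n\log\phi|\le\bar\kappa$ for a constant $\bar\kappa$ that does not depend on small $c_0$. The pair $\theta=(H')^{-1}\rho$, $\kappa=n\log\phi$ is therefore feasible, and its fitted values are $\rho'\tilde g_t$.

For the minimizer, put $\vartheta=H'\hat\theta$ and $h=\hat\kappa-n\log\phi$, so that $|h|\le2\bar\kappa$. Its fitted values exceed $\rho'\tilde g_t$ by

$$f_t=(\alpha+\chi_h(u_t)\beta)'\tilde g_t,\qquad\alpha=\vartheta-\rho,\quad\beta=h\vartheta,\quad\chi_h(u)=\frac{e^{hu}-1}{h},$$

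with $\chi_0(u)=u$. With $\zeta_t=\epsilon_{t+1}-\rho'(\tilde g_t-g_t)$, optimality gives $\sum f_t^2\le2\sum f_t\zeta_t$.

The functions $1$ and $\chi_h$ are linearly independent in $L^2[0,1]$. By compactness, this holds uniformly over $|h|\le2\bar\kappa$. Also, $\chi_h(u_t)$ moves by $O(1/n)$ over $b_0$ dates. Assumption 3 then gives

$$n^{-1}\sum_t[(\alpha+\chi_h(u_t)\beta)'g_t]^2\gtrsim\|\alpha\|^2+\|\beta\|^2 .$$

Let $D^2=n^{-1}\sum_t\|\tilde g_t-g_t\|^2$. Since $D^2\lesssim c_0$, the same lower bound holds for $n^{-1}\sum f_t^2$ once $c_0$ is small.

Next, put

$$Y=\max_{s<T}\Big\|n^{-1}\sum_{T-n<t\le s}g_t\epsilon_{t+1}\Big\|,\qquad\bar\epsilon^2=n^{-1}\sum_{T-n<t<T}\epsilon_{t+1}^2 .$$

Summation by parts and the Cauchy–Schwarz inequality give

$$n^{-1}\Big|\sum f_t\zeta_t\Big|\lesssim(\|\alpha\|+\|\beta\|)\{Y+D(1+\bar\epsilon)\}.$$

Hence $\|\alpha\|\lesssim Y+D(1+\bar\epsilon)$. Doob's inequality gives $\mathbb EY^2\lesssim1/n$. Because (A.5) holds conditionally on the aggregate path, it also bounds $\mathbb E\,1_{\mathcal G}D^2(1+\bar\epsilon)^2$.

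The error before truncation is $\alpha'\tilde g_T+\rho'(\tilde g_T-g_T)$. After truncation, its square is $\lesssim\|\alpha\|^2+\|\tilde g_T-g_T\|^2$. Taking expectations and adding $\mathbb P(\mathcal G^c)$ completes the proof. ∎

### A.3 Proof of the upper bound in Theorem 1

Note that $\operatorname{tr}(SC)=d$ and $(\mu_j+1)/(\mu_j+\delta)\le2/\nu$. Hence

$$a_0:=d^{-2}\operatorname{tr}[S^2(C+I)^2]\le4/(\nu^2d).$$

**Lemma 1.** *Suppose Assumptions 1–3 hold, $b\ge b_0$ and $\delta b\le b_0$. The instruments of Step I satisfy (3.1) with $a\lesssim a_0$ and $q\lesssim a_0$. If also $\delta b\ge1/2$ and $\nu^3d\ge1$, then $q\lesssim1/d$.*

*Proof.* Condition on the aggregate path. For $s<t$, split $v_s'Sv_t$ into four terms.

The term involving only loadings is

$$\sum_j\frac{\mu_j^2}{(\mu_j+\delta)^2}(\ell_{j,s}'g_s)(\ell_{j,t}'g_t).$$

It is a sum of independent variables, with mean $d\,\phi^{t-s}g_s'M_sg_t$ and fourth central moment $\lesssim(\operatorname{tr}S^2C^2)^2$. The two mixed terms have mean zero and fourth moments $\lesssim(\operatorname{tr}S^2C)^2$. The term $\eta_s'S\eta_t$ has mean zero and fourth moment $\lesssim\mathbb E\|S\eta_s\|^4\lesssim(\operatorname{tr}S^2)^2$. So $v_s'Sv_t/d$ has fourth central moment $\lesssim a_0^2$. The same holds for the entries of $v_s'S\Lambda_t/d$.

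Let $G_-$ have columns $\phi^{t_{k-2}-s}M_sg_s$ for $s\in I_{k-2}$. Let $G_+$ have columns $\phi^{t-t_{k-2}}g_t$ for $t\in I_{k-1}$. Both have singular values $\asymp\sqrt b$. Put

$$Q=V_{k-2}'SV_{k-1}/d,\qquad Q_1=V_{k-2}'S\Lambda_{t_{k-1}}/d .$$

Then

$$\mathbb E\|Q-G_-'G_+\|_F^4\lesssim b^4a_0^2,\qquad\mathbb E\|Q_1-\phi^bG_-'\|_F^4\lesssim b^2a_0^2 .$$

Let $\mathcal E_k$ be the event that these two norms are at most $c_1b$ and $c_1\sqrt b$, for a small constant $c_1$. Then $\mathbb P(\mathcal E_k^c)\lesssim a_0^2$.

On $\mathcal E_k$, the $K$th singular value of $\Gamma_k'Q$ equals that of $Q$ and is $\gtrsim b$. The same order holds for $\Gamma_k'G_-'G_+$. The smallest singular value of $\Gamma_k'G_-'$ is therefore $\gtrsim\sqrt b$. Since $H_k=d\,\Gamma_k'Q_1$,

$$\|H_k^{-1}\|\lesssim1/(d\sqrt b). \tag{A.6}$$

It follows that

$$\operatorname{tr}W_k'(C+I)W_k\lesssim\frac1{d^2b}\sum_{s\in I_{k-2}}\|(C+I)^{1/2}Sv_s\|^2 .$$

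Each summand has $L^2$ norm $\lesssim d^2a_0$. This proves the first claim.

For the second claim, let $\mathrm P_-$ project onto the row space of $G_-$. On $\mathcal E_k$, each column of $\Gamma_k$ equals $Qx$ with $\|x\|\lesssim1/b$. Also, $(I-\mathrm P_-)Q=(I-\mathrm P_-)(Q-G_-'G_+)$. So for any matrix $F$ with $b$ columns,

$$\|F\Gamma_k\|_F\lesssim\|F\mathrm P_-\|_F+\|F\|_F\,\|Q-G_-'G_+\|_F/b\quad\text{on }\mathcal E_k. \tag{A.7}$$

Take $F=\bar S^{1/2}V_{k-2}$ with $\bar S=S(C+\delta I)S$. We have $\operatorname{tr}\bar SC\le d$ and $\operatorname{tr}\bar S\le d/\nu\le2bd$. The noise is serially uncorrelated and $\mathrm P_-$ has rank $K$, so

$$\mathbb E\|F\mathrm P_-\|_F^2\lesssim b\operatorname{tr}\bar SC+\operatorname{tr}\bar S\lesssim bd .$$

By Cauchy–Schwarz, the last term of (A.7) has second moment $\lesssim bd\,a_0/\nu\lesssim bd$. Since $C+I/b\preceq2(C+\delta I)$, (A.6) gives $q\lesssim1/d$. ∎

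If $T<4b_0$ or $\nu^3d<1$, the zero forecast attains the upper bound. Otherwise there are two cases.

If $\lfloor T/4\rfloor<\lfloor1/\delta\rfloor$, take $b=\lfloor T/4\rfloor$ and $m=2$. Proposition 1 and Lemma 1 bound the risk by a multiple of $1/T+a_0$.

In the remaining case, take

$$b=\max\{b_0,\lfloor1/\delta\rfloor\},\qquad m=\max\big\{2,\ \min(\lfloor T/b\rfloor-2,\ \lfloor\sqrt{\delta d}\rfloor)\big\}.$$

Using $\delta\le\nu$, we obtain

$$\frac1n\lesssim\frac1T+\sqrt{\frac\delta d},\qquad mq\lesssim\frac1d+\sqrt{\frac\delta d},\qquad a+(ma)^2\lesssim\frac1{\nu^2d}+\frac{1+\delta d}{\nu^4d^2}\lesssim\frac1{\nu^3d}.$$

This proves the upper bound. Given the lower bound, statements (i) and (iii) follow from $\nu\ge\delta$. Statement (ii) follows from $\nu\asymp1$ and $d\asymp\operatorname{tr}C\asymp N$. ∎

### A.4 Proofs of the lower bound and Proposition 2

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most one and their targets differ by $s$, then the two mean squared errors of any estimator sum to at least a constant times $s^2$.

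Take $\phi^2=1-\delta$ and standard Gaussian $\eta_t$ and $\epsilon_t$. Fix a bounded path $g_t^0$ and invertible matrices $A_0,\dots,A_T$. Define a model by

$$g_t=A_tg_t^0,\qquad \Omega_t=(A_tA_t')^{-1},\qquad\ell_{j,0}\sim\mathcal N(0,\Omega_0),\qquad\xi_{j,t}\sim\mathcal N(0,\delta\Omega_t).$$

The transformed loadings $\bar\ell_{j,t}=A_t'\ell_{j,t}$ start from $\mathcal N(0,I)$ and satisfy

$$\bar\ell_{j,t}=\phi(A_{t-1}^{-1}A_t)'\bar\ell_{j,t-1}+\sqrt\delta\,z_{j,t},\qquad\psi_j'v_t=\sqrt{\mu_j}\,\bar\ell_{j,t}'g_t^0+\psi_j'\eta_t, \tag{A.8}$$

with independent standard Gaussian $z_{j,t}$. The panel thus depends on the $A_t$ only through their increments. We compare $A_t\equiv I$ with

$$A_t=\exp(\alpha_tJ),\qquad\alpha_t=\alpha\,(t-T+n)_+/n,$$

where $1\le n\le T$ and $\alpha$ is small. Here $J$ is either $I$ or the generator of a planar rotation. In both cases, $\|A_s^{-1}A_t-I\|\lesssim\alpha|t-s|/n$.

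The $N$ series $(\psi_j'v_t)_t$ are independent. We bound the divergence of each in two ways.

First, reveal the path $\bar\ell_j$. By (A.8) and data processing, the divergence is $\lesssim n(\alpha/n)^2/\delta=\alpha^2/(n\delta)$.

Second, compare covariances. For $s\le t$,

$$\mathbb E\,\bar\ell_{j,t}\bar\ell_{j,s}'=\phi^{t-s}(A_s^{-1}A_t)'\bar M_s .$$

The matrix $\bar M_s$ is a weighted average of $(A_r^{-1}A_s)'(A_r^{-1}A_s)$ over $r\le s$, with mean lag at most $1/\delta$. So the $(t,s)$ covariance of the $j$th series changes by

$$\lesssim\mu_j\phi^{t-s}(\alpha/n)(t-s+1/\delta),$$

and it does not change if $t\le T-n$. The squares of these changes sum to $\lesssim\alpha^2\mu_j^2/(n\delta^3)$.

For centered Gaussian laws with covariances $\Sigma_0,\Sigma_1\succeq I$, the symmetrized divergence is

$$\tfrac12\operatorname{tr}[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)]\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2 .$$

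This gives the second bound, $\alpha^2\mu_j^2/(n\delta^3)$.

Take the smaller bound for each $j$, and use $\min\{1,\mu_j^2/\delta^2\}\le4\mu_j^2/(\mu_j+\delta)^2$. The index returns contribute $\lesssim n\alpha^2$. The total divergence is therefore

$$\lesssim\alpha^2\Big(\frac d{n\delta}+n\Big). \tag{A.9}$$

For Theorem 1, take $J=I$. Let $g_t^0$ cycle through the coordinate vectors, and let $\rho=g_T^0$. Both models belong to $\mathcal P(C,\delta)$, and their targets differ by at least $\alpha$. We use three alternatives, each with a small constant $c$.

1. If $n=\lceil\sqrt{d/\delta}\rceil\le T$, take $\alpha=c/\sqrt n$ in (A.9). This gives $\mathcal R\gtrsim1/n\gtrsim\min\{1,\sqrt{\delta/d}\}$.
2. Take $\alpha_t\equiv c/\sqrt T$. The law of the panel is unchanged, so $\mathcal R\gtrsim1/T$. This also covers the case $\sqrt{d/\delta}>T$.
3. Multiply only $g_T$ by $1+\alpha$, leaving the loadings unchanged. Revealing the loadings bounds the divergence by $\alpha^2\operatorname{tr}C/2$. Hence $\mathcal R\gtrsim\min\{1,1/\operatorname{tr}C\}$.

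Together these prove the lower bound.

For Proposition 2(i), we may take $\Phi$ to have orthonormal columns. In the Gaussian models above, $\Phi'v_t$ follows the same model with kernel $\Phi'C\Phi$. Its effective dimension is at most $p$. So (A.9) holds with $p$ in place of $d$, and alternatives 1 and 2 apply.

For Proposition 2(ii), let $J$ generate rotations in a plane containing $\rho$, so that $\Omega_t\equiv I$. Draw $g^0$ from the stated distribution. The path $(A_tg_t^0)$ has that same distribution. The risk is therefore the average of the risks at $g^0$ and at $Ag^0$. Apply the two-point bound conditionally on $g^0$, with alternatives 1 and 2. The result follows from $\mathbb E[\rho'(A_T-I)g_T^0]^2\gtrsim\alpha_T^2$. ∎

### A.5 Proof of Theorem 2

Assumption 4 gives $d/N\to1$, $a_0\lesssim1/N$, $\delta T\to\infty$ and $T/N\to0$. The choice of $b$ gives $\delta b\to0$, $1/b\le\delta b$ and $m/N=o(T^{-1/2})$. By Lemma 1 and Appendix A.2, $\mathbb P(\mathcal G)\to1$ and $r=o_P(T^{-1/2})$.

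**Step 1: the weights.** Let $L_t=C^{-1/2}\Lambda_t$. Then $\max_t\mathbb E\|L_t'L_t/N-I\|^4\to0$. We claim that

$$\max_k\mathbb E\|C^{1/2}W_k-L_{t_{k-1}}/N\|_F^2=o(1/N). \tag{A.10}$$

Write $L=L_{t_{k-1}}$ and $\tilde W=C^{1/2}W_k$. Let $\mathrm P_L$ project onto the columns of $L$. The event $\mathcal E_k^c$ has probability $O(N^{-2})$, so it contributes $o(1/N)$ by Cauchy–Schwarz. On $\mathcal E_k$ we have $L'\tilde W=I$, and hence

$$\mathrm P_L\tilde W-L/N=\mathrm P_L\tilde W\,(I-L'L/N).$$

This has second moment $o(1/N)$, because $\mathbb E\|\tilde W\|_F^4\lesssim N^{-2}$.

For the orthogonal part, note that $C^{1/2}S=P^2C^{-1/2}$ and $\|P^2-I\|\lesssim\delta$. Let $F$ have columns

$$C^{1/2}Sv_s-Lg_s=(P^2L_s-L)g_s+P^2C^{-1/2}\eta_s,\qquad s\in I_{k-2}.$$

Then $(I-\mathrm P_L)\tilde W=(I-\mathrm P_L)F\Gamma_k(H_k')^{-1}$. Moreover,

$$\mathbb E\|F\mathrm P_-\|_F^2\lesssim Nb(\delta b+1/b),\qquad\mathbb E\|F\|_F^4\lesssim(Nb)^2 .$$

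By (A.6) and (A.7), the orthogonal part has second moment $\lesssim(\delta b+1/b+1/N)/N$. This proves (A.10).

**Step 2: the accumulated link error.** For $t\in I_{k+1}$, put $v_t^\circ=\phi^{t_k-t}v_t-\Lambda_{t_k}g_t$. Since $\sum_tg_t\gamma_t'=I$,

$$X_k=-W_k'\sum_{s\in I_k}\phi^{t_{k-1}-s}\Xi_s+(W_{k+1}-\phi^{-b}W_k)'\sum_{t\in I_{k+1}}v_t^\circ\gamma_t' .$$

By (A.10) and $\mathbb E\|L_{t_k}-L_{t_{k-1}}\|_F^2\lesssim N\delta b$, the second term has second moment

$$\lesssim(\delta b+1/b)\,\mathbb E\|C^{1/2}(W_{k+1}-\phi^{-b}W_k)\|_F^2=o(\delta b/N).$$

Applying (A.10) to the first term as well gives, uniformly in $k$,

$$\mathbb E\|X_k-X_k^*\|_F^2=o(\delta b/N),\qquad X_k^*=-\frac1NL_{t_{k-1}}'\sum_{s\in I_k}(L_s-\phi L_{s-1}).$$

Note that $m\delta b/N\sim\tau^2/T$. Doob's inequality, applied to odd and even terms as before, has three consequences.

- $\bar X=O_P(T^{-1/2})$, and so $\max_k\|\Pi_k-I\|=O_P(T^{-1/2})$.
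- The partial sums of $X_j-X_j^*$ are uniformly $o_P(T^{-1/2})$.
- The partial sums of $X_j(\Pi_{j-2}-I)1\{\|\Pi_{j-2}-I\|\le T^{-1/4}\}$ are uniformly $O_P(T^{-3/4})$.

With (A.2) and (A.3), these give, uniformly in $k$,

$$\Pi_{m-1}\Pi_{k-1}^{-1}=I+\sum_{j=k}^{m-1}X_j^*+o_P(T^{-1/2}).$$

The $X_j^*$ are conditionally Gaussian martingale differences. The conditional covariance of their entries, divided by $\delta b/N$, converges to the identity in $L^2$, uniformly in $j$. The martingale functional central limit theorem gives

$$\sqrt T\sum_{j\le um}X_j^*\Rightarrow\tau\mathbb B(u),$$

where $\mathbb B$ is a $K\times K$ matrix of independent standard Brownian motions.

**Step 3: the regression.** Consider $Y_T(u)=T^{-1/2}\sum_{t\le uT}\tilde g_t\zeta_t$, summed over the estimation window. By (A.4), $D=O_P(T^{-1/2})$. Three parts of $Y_T$ are uniformly negligible.

- The part $(\tilde g_t-g_t)\epsilon_{t+1}$ contributes $O_P(D)$, because $\epsilon$ is independent of the panel.
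- The part quadratic in $\tilde g_t-g_t$ contributes $O_P(\sqrt TD^2)$.
- The part linear in $e_{k,t}$ contributes $O_P(\sqrt{T/N})$.

Step 2 and Assumption 4(iii) then give

$$Y_T(u)\Rightarrow Y(u)=\sigma\Sigma^{1/2}\mathbb W(u)-\tau\Sigma\int_0^u(\mathbb B(1)-\mathbb B(w))'\rho\,dw,$$

where $\mathbb W$ is a standard Brownian motion independent of $\mathbb B$.

By (A.4), $x_t=O\tilde g_t$ with $O=(NU_m'CU_m)^{-1/2}H$. By (A.10),

$$O'O=\phi^{2b}(NW_m'CW_m)^{-1}\to^PI .$$

For either estimator, $\vartheta$ (equal to $O'\hat\theta$ or $O'\hat\theta^*$) is the weighted least squares coefficient on $\tilde g_t$. The weights are $I$ or $\cosh(uO^{-1}\hat\Theta O)$, with $u=t/T$.

The unweighted estimator is consistent for $\rho$, because $Y_T(1)=O_P(1)$. Hence $\hat\sigma\to^P\sigma$ and $O^{-1}\hat\Theta O\to^P\Theta$. In both cases the weights converge in $C^1[0,1]$ to a function $\omega$ that commutes with $\Sigma$. Put $\Psi(u)=(\int_0^1\omega)^{-1}\int_0^u\omega$. Summation by parts yields

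$$\sqrt T(\vartheta-\rho)\to^d\Sigma^{-1}\int_0^1\dot\Psi\,dY=\sigma\Sigma^{-1/2}\int_0^1\dot\Psi\,d\mathbb W-\tau\int_0^1\Psi\,d\mathbb B'\rho .$$

The limit is Gaussian, with covariance

$$\sigma^2\Sigma^{-1}\int_0^1(\dot\Psi^2+\Theta^2\Psi^2)\,du .$$

For $\Psi(u)=uI$, the integral is $I+\Theta^2/3$. For $\Psi(u)=\sinh(u\Theta)(\sinh\Theta)^{-1}$, it is $\Theta\coth\Theta$.

The forecast error equals $(\vartheta-\rho)'\tilde g_T+\rho'e_{m,T}$, and $e_{m,T}=O_P(N^{-1/2})=o_P(T^{-1/2})$. This proves the two limits in (i). The standard errors are consistent because $O$ is asymptotically orthogonal.

**Step 4: efficiency.** Use the construction (A.8), with $g^0$ the given factor path and the given laws of $\eta$ and $\epsilon$. Take

$$A_t=I+\frac h{\sqrt T}\,\frac{\rho\,p(t/T)'}{\|\rho\|^2},\qquad p(u)=\cosh(u\Theta)(\Theta\sinh\Theta)^{-1}g .$$

These models satisfy the assumptions with the same limits. The mean of $y_{t+1}$ shifts by $hT^{-1/2}p(t/T)'g_t^0$. So $\sqrt T$ times the shift in the target tends to $hw$, where

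$$w=p(1)'g=g'\Theta^{-1}\coth(\Theta)\,g .$$

Reveal the paths $\bar\ell_j$ and the noise, which can only help the forecaster. Uniformly in $t$,

$$D_t:=A_{t-1}^{-1}A_t-I=hT^{-3/2}\rho\,\dot p(t/T)'/\|\rho\|^2+o(T^{-3/2}).$$

Under $h=0$, the log-likelihood ratio of the loadings is

$$\frac{\phi}{\sqrt\delta}\sum_{j,t}\bar\ell_{j,t-1}'D_tz_{j,t}-\frac{\phi^2}{2\delta}\sum_{j,t}\|D_t'\bar\ell_{j,t-1}\|^2 .$$

The first sum is a martingale with conditionally Gaussian increments. Its conditional variance converges in probability to $h^2(\tau\|\rho\|)^{-2}\int\|\dot p\|^2$. The returns supply an independent Gaussian shift, with information $\sigma^{-2}\int p'\Sigma p$.

The total log-likelihood ratio is therefore $hZ_N-h^2\mathcal I/2+o_P(1)$, where $Z_N\to^d\mathcal N(0,\mathcal I)$ and

$$\mathcal I=\frac1{\tau^2\|\rho\|^2}\int_0^1(\|\dot p\|^2+\|\Theta p\|^2)\,du=\frac w{\tau^2\|\rho\|^2}.$$

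The last equality integrates by parts, using $\ddot p=\Theta^2p$, $\dot p(0)=0$ and $\dot p(1)=g$.

We now apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under such an expansion, it bounds the left side of (ii) below by the corresponding risk of a $\mathcal N(0,w^2/\mathcal I)$ error. Since $w^2/\mathcal I=\tau^2\|\rho\|^2w=V^*$, part (ii) follows.

For (iii), take $p(u)=\sinh(u\Theta)(\Theta\cosh\Theta)^{-1}g$, and set $A_t=I$ for $t\le0$. Since $p(0)=0$, the earlier history has the same law for every $h$. The same calculation then gives $w=g'\Theta^{-1}\tanh(\Theta)\,g$. ∎
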